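\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
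\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Necessary and Sufficient Conditions for the Convergence of\\ Generalized Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which relaxation coefficients $\lambda_k\in[0,2]$ and regularization coefficients $c_k>0$ make the generalized proximal point algorithm converge weakly to a solution of every solvable maximally monotone inclusion. Unless a subsequence of $(\lambda_k,c_k)$ tends to $(2,\infty)$, the exact condition is $\sum_k\lambda_k(2-\lambda_k)\min\{1,c_k\}^2=\infty$. This contains the theorems of Rockafellar, Br\'ezis--Lions, Groetsch--Reich and Eckstein--Bertsekas. At $(2,\infty)$ the condition is no longer sufficient: increasing the $c_k$ can destroy weak convergence. We find the exact condition there too, for nondecreasing $(c_k)$. We also obtain a last-iterate rate of optimal order for all bounded $(c_k)$, and strong convergence from every initial point under local metric subregularity.
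\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

In all that follows,
\begin{align*}
\text{$\HH$ denotes a real Hilbert space,}
\end{align*}
and $\innp{\cdot,\cdot}$ and $\norm{\cdot}$ are its inner product and norm.

Consider a maximally monotone operator $A:\HH\to2^{\HH}$ whose set of zeros $Z:=\zer A$ is nonempty, and write $\J_{cA}:=(\Id+cA)^{-1}$. Starting from $x_0\in\HH$, the \emph{generalized proximal point algorithm} computes
\begin{align}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+e_k,
\end{align}
with \emph{relaxation coefficients} $\lambda_k\in[0,2]$, \emph{regularization coefficients} $c_k>0$, and \emph{errors} $e_k\in\HH$ such that $\sum_k\norm{e_k}<\infty$. We call $(\lambda_k,c_k)_{k\in\NN}$ the \emph{schedule}. A schedule is \emph{admissible} if $(x_k)_{k\in\NN}$ converges weakly to a point of $Z$ for every choice of $\HH$, $A$, $x_0$ and $(e_k)_{k\in\NN}$ as above. All our counterexamples have $e_k\equiv0$.

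\emph{Our aim is to determine which schedules are admissible.}

There are three classical sufficient conditions, and they are still stated as separate cases; see \cite[Section~5]{Combettes2024}.
\begin{itemize}
\item $\lambda_k\equiv1$ and $\sum_kc_k^2=\infty$ (Br\'ezis and Lions \cite{BrezisLions1978}, after Rockafellar \cite{Rockafellar1976}).
\item $c_k\equiv c$ and $\sum_k\lambda_k(2-\lambda_k)=\infty$ (Groetsch \cite{Groetsch1972} and Reich \cite{Reich1979}).
\item $\inf_kc_k>0$ and $0<\inf_k\lambda_k\le\sup_k\lambda_k<2$ (Eckstein and Bertsekas \cite{EcksteinBertsekas1992}, after Gol'shtein and Tret'yakov \cite{GolshteinTretyakov1979}).
\end{itemize}
Our starting point is \cite[Theorem~5.4]{Ouyang2022}, in which Ouyang extends the second condition to coefficients with $\inf_kc_k>0$ and $\sum_k\abs{1-c_{k+1}/c_k}<\infty$. That paper points out that the third condition needs no such control of the variation. A rotation of the plane shows that every admissible schedule satisfies
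\begin{align}\label{eq:S}
\sum_{k\in\NN}\lambda_k(2-\lambda_k)\min\{1,c_k\}^2=\infty,\tag{S}
\end{align}
and all the conditions above are special cases of \eqref{eq:S}. The standard estimate turns \eqref{eq:S} into a subsequence of residuals that tends to zero. This is enough in finite dimensions. In a general Hilbert space, or for a bound on the last iterate, one has to control the whole sequence, and the usual residuals are not monotone when both coefficients vary.

We prove the following.
\begin{itemize}
\item[\textbf{R1:}] If $c_k\le a$ for all $k$, then $\norm{x_k-\J_{aA}x_k}$ never grows by more than a factor of $3$ along the exact iteration, however the coefficients oscillate (Theorem~\ref{thm:three}). This gives the order of the worst-case last-iterate residual for each such schedule (Theorem~\ref{thm:rate}).

\item[\textbf{R2:}] If no subsequence of the schedule tends to $(2,\infty)$, then the schedule is admissible if and only if \eqref{eq:S} holds (Theorem~\ref{thm:main}). This covers every bounded $(c_k)$ and every $(\lambda_k)$ with $\limsup_k\lambda_k<2$.

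\item[\textbf{R3:}] The exception at $(2,\infty)$ cannot be removed (Corollary~\ref{cor:corner}). For nondecreasing $c_k\to\infty$, admissibility is characterized by a different condition (Theorem~\ref{thm:increasing}). For instance, with $0<\alpha<1$ and $\beta>0$, the schedule
\begin{align*}
\lambda_k=2-(k+1)^{-\alpha},\qquad c_k=\exp(k^\beta)
\end{align*}
always satisfies \eqref{eq:S}, but it is admissible if and only if $\alpha+\beta\le1$.

\item[\textbf{R4:}] If $A$ is metrically subregular at its zeros, then \eqref{eq:S} gives strong convergence for every schedule and every initial point (Theorem~\ref{thm:subreg}). The same argument answers \cite[Question~3.8]{Ouyang2022}.
\end{itemize}

Section~\ref{sec:prelim} gathers standard material. Section~\ref{sec:residual} contains the residual estimate behind the convergence results, and Section~\ref{sec:orbits} contains the construction behind the divergence results. The characterizations are proved in Section~\ref{sec:GPPA}. Section~\ref{sec:conclusion} describes the case that remains open.

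Our notation follows \cite{BC2017}. In particular, $\NN=\{0,1,2,\ldots\}$, $\gra A$ is the graph of $A$, $\dist(\cdot,C)$ and $\Pro_C$ are the distance to and the projector onto a set $C$, $B[x;\delta]$ is a closed ball, and $\weakly$ denotes weak convergence. We abbreviate
\begin{align*}
T_{\lambda,c}:=(1-\lambda)\Id+\lambda\J_{cA},\qquad T_k:=T_{\lambda_k,c_k},\qquad \omega_k:=\lambda_k(2-\lambda_k),\qquad r_c(x):=\norm{x-\J_{cA}x}.
\end{align*}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Nothing in this section is new. Short proofs are included for convenience.

\subsection{Resolvents and residuals}

\begin{fact}{\rm\cite[Chapters~4, 20 and 23]{BC2017}}\label{fact:resolvent}
Let $c>0$, $\lambda\in[0,2]$ and $x\in\HH$.
\begin{enumerate}
\item $\J_{cA}$ and $\Id-\J_{cA}$ are firmly nonexpansive, and $T_{\lambda,c}$ is nonexpansive. Moreover, $(x-\J_{cA}x)/c\in A(\J_{cA}x)$. The function $r_c$ is $1$-Lipschitz, and $r_c(x)\le\dist(x,Z)$.
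\item\label{fact:resolvent:fejer} $(\forall z\in Z)$ $\norm{T_{\lambda,c}x-z}^2\le\norm{x-z}^2-\lambda(2-\lambda)r_c(x)^2$.
\item\label{fact:resolvent:closed} $Z$ is closed and convex. If $(y_k,u_k)\in\gra A$, $y_k\weakly y$ and $u_k\to0$, then $y\in Z$.
\item\label{fact:resolvent:curve} The curve $t\mapsto\J_{tA}x$ is continuous on $\left]0,\infty\right[$ and tends strongly to $\Pro_Zx$ as $t\to\infty$.
\item\label{fact:resolvent:extension} Every monotone subset of $\HH\times\HH$ lies in the graph of a maximally monotone operator.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:scales}
Let $0<c\le a$. Then $r_c\le r_a\le\frac acr_c$.
\end{lemma}

\begin{proof}
Put $u:=(x-\J_{cA}x)/c$ and $v:=(x-\J_{aA}x)/a$. Monotonicity gives $\innp{u-v,av-cu}\ge0$. By Cauchy--Schwarz, $(\norm u-\norm v)(c\norm u-a\norm v)\le0$. Since $c\le a$, this forces $\norm v\le\norm u$ and $c\norm u\le a\norm v$.
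\end{proof}

\subsection{Fej\'er monotone sequences}

\begin{fact}{\rm\cite[Theorem~5.5 and Proposition~5.7]{BC2017}}\label{fact:fejer}
Let $(x_k)$ be Fej\'er monotone with respect to $Z$, that is, let $(\norm{x_k-z})$ be nonincreasing for each $z\in Z$. Then $(\Pro_Zx_k)$ converges strongly. If all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.
\end{fact}

An \emph{exact orbit} is a sequence $(x_k)_{k\ge k_0}$, with any $k_0\in\NN$, such that $x_{k+1}=T_kx_k$. By Fact~\ref{fact:resolvent}\ref{fact:resolvent:fejer}, it is Fej\'er monotone with respect to $Z$, and
\begin{align}\label{eq:tail}
\Delta_n:=\sum_{k\ge n}\omega_kr_{c_k}(x_k)^2\to0.
\end{align}
Lemma~\ref{lem:scales} gives $r_c\ge\min\{1,c/a\}r_a$ for all $c,a>0$. Hence
\begin{align}\label{eq:liminf}
\eqref{eq:S}\quad\Rightarrow\quad(\forall a>0)\ \liminf_{k\to\infty}r_a(x_k)=0.
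\end{align}

\subsection{Miscellany}

The next lemma, for which see \cite{Lemaire1996}, allows us to work with exact orbits only.

\begin{lemma}\label{lem:errors}
If every exact orbit converges weakly {\rm(}strongly{\rm)} to a point of $Z$, then so does every sequence generated by \eqref{eq:GPPA}.
\end{lemma}

\begin{proof}
Let $(x^m_k)_{k\ge m}$ be the exact orbit with $x^m_m=x_m$, let $z_m\in Z$ be its limit, and put $\varepsilon_m:=\sum_{k\ge m}\norm{e_k}$. Nonexpansiveness gives $\norm{x_k-x^m_k}\le\varepsilon_m$ for $k\ge m$. Thus $\norm{z_m-z_n}\le\varepsilon_m+\varepsilon_n$, and $z_m\to z\in Z$. Letting first $k$ and then $m$ tend to infinity in $x_k-z=(x_k-x_k^m)+(x_k^m-z_m)+(z_m-z)$ proves the claim.
\end{proof}

\begin{example}\label{ex:rotation}
Identify $\RR^2$ with $\mathbb C$, let $\nu>0$, and let $Ax:=\mathrm i\nu x$. Then $Z=\{0\}$ and
\begin{align}\label{eq:rotation}
r_a(x)^2=\frac{a^2\nu^2}{1+a^2\nu^2}\abs x^2,\qquad
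\abs{T_kx}^2=\Big(1-\frac{\omega_kc_k^2\nu^2}{1+c_k^2\nu^2}\Big)\abs x^2\ge\exp(-\omega_kc_k^2\nu^2)\abs x^2.
\end{align}
If \eqref{eq:S} fails, the product of the factors in parentheses is positive. Hence \eqref{eq:S} is necessary for admissibility.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost Monotonicity of the Residual}\label{sec:residual}

Fix $a>0$. We replace the sublevel sets of $r_a$ by sets that are invariant under all the operators $T_{\lambda,c}$ with $c\le a$ at once. Their points are averages of forward steps of length $a$.

\begin{definition}\label{def:K}
For $\rho\ge0$, let $K(\rho)$ be the set of those $x\in\HH$ for which there are finitely many $(y_i,u_i)\in\gra A$ and weights $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that
\begin{align*}
x=\sum_i\mu_i(y_i-au_i)\qquad\text{and}\qquad a\sum_i\mu_i\innp{y_i-x,u_i}\le\rho^2.
\end{align*}
\end{definition}

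\begin{lemma}\label{lem:K}
Let $x\in\HH$ and $\rho\ge0$.
\begin{enumerate}
\item\label{lem:K:start} $2\J_{aA}x-x\in K(r_a(x))$.
\item\label{lem:K:residual} If $x\in K(\rho)$, then $r_a(x)\le\rho$.
\item\label{lem:K:invariant} If $x\in K(\rho)$, $\lambda\in[0,2]$, $c>0$ and $\abs{1-\lambda}c\le a$, then $T_{\lambda,c}x\in K(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{lem:K:start}: Use the single pair $(\J_{aA}x,(x-\J_{aA}x)/a)$.

For the other two parts, represent $x$ as in Definition~\ref{def:K}. Put $q:=\sum_i\mu_iu_i$ and $W:=\sum_i\mu_i\innp{y_i-x,u_i}$, so that $\sum_i\mu_i(y_i-x)=aq$ and $aW\le\rho^2$. Given $c>0$, put $y:=\J_{cA}x$ and $u:=(x-y)/c$, and consider the affine function
\begin{align*}
F(b):=(a-b)\innp{q,u}+b\norm u^2.
\end{align*}
The monotonicity of $A$ gives
\begin{align}
0&\le\sum_i\mu_i\innp{y_i-y,u_i-u}=W-F(c),\label{eq:M1}\\
0&\le\frac12\sum_{i,j}\mu_i\mu_j\innp{y_i-y_j,u_i-u_j}=W-a\norm q^2.\label{eq:M2}
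\end{align}

\ref{lem:K:residual}: With $c=a$, \eqref{eq:M1} reads $r_a(x)^2\le aW$.

\ref{lem:K:invariant}: By \eqref{eq:M2}, $F(-a)=a\norm q^2-a\norm{q-u}^2\le W$. Together with \eqref{eq:M1}, this shows that $F\le W$ on $[-a,c]$. Put $b:=(\lambda-1)c$ and $\tau:=\lambda c/(a+c)$. Then $b\in[-a,c]$, and $\tau\in[0,1]$ because $b\le a$. The point $x^+:=T_{\lambda,c}x$ satisfies
\begin{align*}
x^+=x-\lambda cu=(1-\tau)x+\tau(y-au).
\end{align*}
It is therefore represented by the pairs $(y_i,u_i)$ with weights $(1-\tau)\mu_i$, together with the pair $(y,u)$ with weight $\tau$. Since $(1-\tau)\lambda c=\tau(a-b)$,
\begin{align*}
(1-\tau)\sum_i\mu_i\innp{y_i-x^+,u_i}+\tau\innp{y-x^+,u}
&=(1-\tau)\big(W+\lambda c\innp{q,u}\big)+\tau b\norm u^2\\
&=(1-\tau)W+\tau F(b)\le W.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:three}
Let $m\le n$, and suppose that $\abs{1-\lambda_k}c_k\le a$ for $m\le k<n$, as is the case when $c_k\le a$. Then
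\begin{align*}
(\forall x\in\HH)\quad r_a(T_{n-1}\cdots T_mx)\le3\,r_a(x).
\end{align*}
\end{theorem}

\begin{proof}
Put $T:=T_{n-1}\cdots T_m$ and $x':=2\J_{aA}x-x$. Lemma~\ref{lem:K} yields $Tx'\in K(r_a(x))$, and hence $r_a(Tx')\le r_a(x)$. Both $T$ and $r_a$ are $1$-Lipschitz, and $\norm{x-x'}=2r_a(x)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that $c_k\le a$ and $e_k=0$ for $k<n$, and put $\Lambda_n:=a^{-2}\sum_{k<n}\omega_kc_k^2$. Then
\begin{align*}
\norm{x_n-\J_{aA}x_n}\le\frac{3\dist(x_0,Z)}{\sqrt{9+\Lambda_n}}.
\end{align*}
Conversely, for each such schedule there is a linear monotone $A$ on $\RR^2$ with $Z=\{0\}$ such that the left-hand side is at least $\dist(x_0,Z)/\sqrt{\mathrm e(2+\Lambda_n)}$ for every $x_0$.
\end{theorem}

\begin{proof}
For $k<n$, Lemma~\ref{lem:scales} and Theorem~\ref{thm:three} give
\begin{align}\label{eq:backward}
r_{c_k}(x_k)\ge\frac{c_k}{a}r_a(x_k)\ge\frac{c_k}{3a}r_a(x_n).
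\end{align}
Sum Fact~\ref{fact:resolvent}\ref{fact:resolvent:fejer} with $z=\Pro_Zx_0$ and use $\norm{x_n-z}\ge r_a(x_n)$. The result is $(1+\Lambda_n/9)r_a(x_n)^2\le\dist(x_0,Z)^2$. For the converse, take $a^2\nu^2=1/(1+\Lambda_n)$ in \eqref{eq:rotation}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Bounds of the order given by Theorem~\ref{thm:rate} are known when $\lambda_k\equiv1$ \cite{BrezisLions1978} and when $c_k$ is constant \cite{CormanYuan2014,LiangFadiliPeyre2016}. In both cases $r_{c_k}(x_k)/c_k$ is nonincreasing. This fails in general: for the normal cone of $\{0\}$ and $\lambda_k\equiv2$, that quantity equals $\norm{x_0}/c_k$.
\item The averaged inequalities \eqref{eq:M1} and \eqref{eq:M2} are those of the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{BSS1999}. The new ingredient is the invariance of $K(\rho)$.
\item Theorem~\ref{thm:three} needs some restriction on the coefficients. On $\RR$, let $A$ be $\varepsilon\Id$ plus the normal cone of $\left[0,\infty\right[$. Then $r_1(1)<\varepsilon$, whereas $r_1(T_{2,c}1)\to1$ as $c\to\infty$.
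\end{enumerate}
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Orbits of Reflected Resolvents}\label{sec:orbits}

The relation $z^+=T_{2,s}z$ says that
\begin{align*}
\Big(\frac{z+z^+}2,\frac{z-z^+}{2s}\Big)\in\gra A.
\end{align*}
To produce an orbit of reflected resolvents, it is therefore enough to write down a sequence for which these pairs form a monotone set. Our first lemma shows that an orbit with other relaxation coefficients stays near a slowly moving orbit of this kind. It is in the spirit of Kobayashi's comparison of two implicit schemes \cite{Kobayashi1975}.

\begin{lemma}\label{lem:compare}
Let $\lambda\in\left]0,2\right]$, $c>0$ and $s:=\lambda c/2$. Let $z\in\HH$, $z^+:=T_{2,s}z$ and $u':=(z-z^+)/(2s)$. Then
\begin{align*}
(\forall x\in\HH)\quad\norm{T_{\lambda,c}x-z^+}^2\le\norm{x-z}^2+\tfrac14\lambda(2-\lambda)c^2\norm{u'}^2.
\end{align*}
\end{lemma}

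\begin{proof}
Put $y:=\J_{cA}x$, $y':=\J_{sA}z$ and $w:=(x-y)/c-u'$. Then $\innp{w,y-y'}\ge0$,
\begin{align*}
x-z=y-y'+cw+(c-s)u',\qquad T_{\lambda,c}x-z^+=x-z-2sw.
\end{align*}
Consequently,
\begin{align*}
\norm{T_{\lambda,c}x-z^+}^2-\norm{x-z}^2\le-4s(c-s)\big(\norm w^2+\innp{w,u'}\big)\le s(c-s)\norm{u'}^2,
\end{align*}
and $4s(c-s)=\lambda(2-\lambda)c^2$.
\end{proof}

The orbit constructed next is divided into blocks. In the first part of a block it moves slowly on the unit sphere. In the second part, half of its squared norm jumps to a new direction at every step and is gradually transferred to a fixed direction. The transfer leaves a surplus in the monotonicity inequalities. We spend this surplus on an oscillation along a vector $v$ that is the same in all blocks.

\begin{proposition}\label{prop:orbit}
Let $(s_k)_{k\in\NN}$ be positive numbers. Let $0=m_1\le p_1<m_2\le p_2<\cdots$ be integers with $m_{j+1}=p_j+L_j+1$, where $L_j\ge2$ is even. Put
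\begin{align*}
\ell_j:=s_{p_j},\qquad S_j:=\sum_{m_j\le k<m_{j+1}}s_k,\qquad\nu_j:=\frac{2^{-j-1}}{S_j}.
\end{align*}
Suppose that, for every $j\ge1$,
\begin{gather}
\max_{m_j\le k\le p_j}s_k=\ell_j\le s_{p_j+1}\le\cdots\le s_{p_j+L_j},\label{eq:block}\\
L_{j+1}\ge L_j,\qquad\ell_{j+1}\ge4L_jS_j,\qquad\frac1{\ell_jL_{j+1}}+\frac1{\ell_{j+1}}\le\frac{\ell_j\nu_j^2}2.\label{eq:growth}
\end{gather}
Then there are a maximally monotone operator $A$ on a separable Hilbert space with $0\in A0$, a unit vector $v$, and a sequence $(z_k)_{k\in\NN}$ with the following properties.
\begin{enumerate}
\item\label{prop:orbit:orbit} $\norm{z_0}=\sqrt2$ and $(\forall k\in\NN)$ $z_{k+1}=T_{2,s_k}z_k$.
\item\label{prop:orbit:slow} $\norm{z_k-z_{k+1}}/(2s_k)\le\sqrt2/\ell_j$ whenever $m_j\le k\le p_j$.
\item\label{prop:orbit:bump} $\innp{z_{m_j},v}=0$ and $\big|\big\langle z_{p_j+1+L_j/2},v\big\rangle\big|=\frac1{4\sqrt2}$ for every $j\ge1$.
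\end{enumerate}
\end{proposition}

\begin{proof}
We work in the orthogonal sum
\begin{align*}
\HH:=\RR v\oplus\RR v'\oplus\RR f_1\oplus\bigoplus_{j\ge1}(E_j\oplus F_j),
\end{align*}
where $v,v',f_1$ are unit vectors, $E_j$ is separable and infinite-dimensional, and $\dim F_j=L_j+1$. \emph{Block $j$} consists of the indices $m_j\le k<m_{j+1}$. We first construct unit vectors $\zeta_k\perp v'$, block by block.

Suppose that $\zeta_{m_j}=f_j$ is a given unit vector orthogonal to $v$, $v'$ and all $E_i,F_i$ with $i\ge j$. While we work inside block $j$, we drop the subscript from $m_j,p_j,L_j,\ell_j$.

\medskip\noindent
\emph{Step~1: the first part of the block.}
Choose an orthonormal basis $(\epsilon_i)_{i\in\NN}$ of $\RR f_j\oplus E_j$ with $f_j=(\epsilon_0+\epsilon_1)/\sqrt2$, and let $V$ be the shift $V\epsilon_i=\epsilon_{i+1}$. For $m\le k\le p$, put
\begin{align*}
\rho_k:=\frac{\ell-s_k}{\ell+s_k}\in\left[0,1\right[,\qquad
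B_k(\xi):=\frac{\rho_k+\xi}{1+\rho_k\xi}=\rho_k+(1-\rho_k^2)\xi+\cdots.
\end{align*}
Since $\norm{\rho_kw+Vw}=\norm{w+\rho_kVw}$ for all $w$, the operator $B_k(V)$ is an isometry. It commutes with $V$. Define $\pi_m:=\epsilon_0$, $\pi_{k+1}:=B_k(V)\pi_k$, and
\begin{align*}
\zeta_k:=(\pi_k+V\pi_k)/\sqrt2\qquad(m\le k\le p+1).
\end{align*}
For each $k$, the family $(V^i\pi_k)_{i\in\NN}$ is orthonormal. Let $m\le k\le l\le p+1$, and write $\prod_{k\le i<l}B_i(\xi)=\Phi_0+\Phi_1\xi+\cdots$. Expanding $\pi_l$ in this family gives
\begin{align}\label{eq:gram}
\innp{\zeta_k,\zeta_l}=\Phi_0+\tfrac12\Phi_1,\qquad
\innp{\zeta_k,V\pi_l}=\Phi_0/\sqrt2,\qquad
\innp{\zeta_k,V^2\pi_l}=0.
\end{align}
Multiplication by $B_l$ sends $(\Phi_0,\Phi_1)$ to $(\rho_l\Phi_0,\rho_l\Phi_1+(1-\rho_l^2)\Phi_0)$. So $\Phi_0,\Phi_1\ge0$, and for $m\le k\le l\le p$,
\begin{align}\label{eq:positive}
\innp{\zeta_k,\zeta_{l+1}}\ge\rho_l\innp{\zeta_k,\zeta_l}\ge0,\qquad
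\norm{\zeta_k-\zeta_{k+1}}=1-\rho_k\le\frac{2s_k}\ell.
\end{align}
Put $g_0:=\pi_{p+1}$ and $g:=V\pi_{p+1}$. Since $\rho_p=0$, \eqref{eq:gram} shows that
\begin{align}\label{eq:orthogonal}
g\perp\zeta_m,\ldots,\zeta_p\qquad\text{and}\qquad Vg\perp\zeta_m,\ldots,\zeta_{p+1}.
\end{align}
In particular, $g\in E_j$.

\medskip\noindent
\emph{Step~2: the second part of the block.}
Let $g_1,\ldots,g_L,g'$ be an orthonormal basis of $F_j$. For $0\le i\le L$, put
\begin{gather}
\beta_i:=\frac iL,\qquad\gamma_i:=\tfrac12\min\{\beta_i,1-\beta_i\},\qquad\alpha_i:=\sqrt{1-\beta_i^2-\gamma_i^2},\notag\\
\zeta_{p+1+i}:=\frac1{\sqrt2}\big(g+\alpha_ig_i+\beta_ig'+(-1)^i\gamma_iv\big).\label{eq:window}
\end{gather}
These are unit vectors, and for $i=0$ the definition agrees with Step~1. The last one is
\begin{align*}
f_{j+1}:=\zeta_{m_{j+1}}=(g+g')/\sqrt2\in E_j\oplus F_j,
\end{align*}
so the construction can continue.

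\medskip\noindent
\emph{Step~3: monotonicity within a block.}
For $k<l$, put
\begin{align*}
y_k:=\frac{\zeta_k+\zeta_{k+1}}2,\qquad u_k:=\frac{\zeta_k-\zeta_{k+1}}{2s_k},\qquad\Sigma_{kl}:=\innp{y_k-y_l,u_k-u_l}.
\end{align*}
All $\zeta_k$ have norm one, so $\innp{y_k,u_k}=0$ and
\begin{align}\label{eq:Sigma}
4\Sigma_{kl}=\frac1{s_k}\innp{\zeta_{k+1}-\zeta_k,\zeta_l+\zeta_{l+1}}-\frac1{s_l}\innp{\zeta_l-\zeta_{l+1},\zeta_k+\zeta_{k+1}}.
\end{align}
We show that $\Sigma_{kl}\ge0$ when $k$ and $l$ both belong to block $j$.

\emph{Case~1:} $l\le p$. With $w_k:=\frac{2\ell}{\ell+s_k}(\Id+\rho_kV)^{-1}\zeta_k$, we have
\begin{align}\label{eq:skew}
(y_k,u_k)=\Big(\frac{w_k+Vw_k}2,\frac{w_k-Vw_k}{2\ell}\Big),
\end{align}
and likewise for $l$. Hence $4\ell\,\Sigma_{kl}=\norm{w_k-w_l}^2-\norm{V(w_k-w_l)}^2=0$.

\emph{Case~2:} $k\le p<l$. By \eqref{eq:orthogonal} and \eqref{eq:window}, each of $\zeta_{p+2},\ldots,\zeta_{p+L+1}$ is orthogonal to $\zeta_m,\ldots,\zeta_p$ and has inner product $\frac12$ with $\zeta_{p+1}$. If $l\ge p+2$, the second inner product in \eqref{eq:Sigma} therefore vanishes, and the first is $0$ or $1$.

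Let $l=p+1$. The vector $V\zeta_{p+1}=(g+Vg)/\sqrt2$ has the same inner products with $\zeta_m,\ldots,\zeta_{p+1}$ as $\zeta_{p+2}$ does. Replacing $\zeta_{p+2}$ by $V\zeta_{p+1}$ and $s_l$ by $\ell$ gives a pair of the form \eqref{eq:skew}. By the computation of Case~1, the right-hand side of \eqref{eq:Sigma} thus vanishes when $s_l$ is replaced by $\ell$. It follows that
\begin{align*}
4\Sigma_{kl}=\Big(\frac1\ell-\frac1{s_l}\Big)\innp{\zeta_{p+1}-\zeta_{p+2},\zeta_k+\zeta_{k+1}}.
\end{align*}
Both factors are nonnegative, by \eqref{eq:block} and \eqref{eq:positive}.

\emph{Case~3:} $k=p+1+i$ and $l=p+1+i'$, with $0\le i<i'<L$. Put
\begin{align*}
P:=\innp{\zeta_{k+1},\zeta_{l+1}}-\innp{\zeta_k,\zeta_l},\qquad
Q:=\innp{\zeta_{k+1},\zeta_l}-\innp{\zeta_k,\zeta_{l+1}}.
\end{align*}
Then \eqref{eq:Sigma} becomes $4s_ks_l\Sigma_{kl}=2s_kP+(s_l-s_k)(P+Q)$. Since $0\le\gamma_i\le\frac i{2L}$ and $\abs{\gamma_{i+1}-\gamma_i}\le\frac1{2L}$, \eqref{eq:window} gives
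\begin{align*}
2P&\ge\frac{i+i'+1}{L^2}-\abs{\gamma_{i+1}\gamma_{i'+1}-\gamma_i\gamma_{i'}}\ge\frac{3(i+i'+1)}{4L^2},\\
2Q&\ge\frac{i'-i}{L^2}-\abs{\gamma_{i+1}\gamma_{i'}-\gamma_i\gamma_{i'+1}}\ge-\frac{i+i'}{4L^2}.
\end{align*}
So $P\ge0$ and $P+Q\ge0$. As $s_l\ge s_k$, we obtain $\Sigma_{kl}\ge0$.

\medskip\noindent
\emph{Step~4: pairs from different blocks.}
Let $k$ belong to block $j$ and $l$ to block $j'>j$. Put $\chi_i:=\innp{\zeta_i,v}$ and $\phi_i:=\innp{\zeta_i,f_{j+1}}$. For $i\ge m_{j+1}$, the vector $\zeta_i-\chi_iv-\phi_if_{j+1}$ lies in $\bigoplus_{n>j}(E_n\oplus F_n)$, which is orthogonal to $\zeta_k$ and $\zeta_{k+1}$. Hence \eqref{eq:Sigma} reduces to $4\Sigma_{kl}=D(\phi)+D(\chi)$, where
\begin{align*}
D(\phi):=\frac{(\phi_{k+1}-\phi_k)(\phi_l+\phi_{l+1})}{s_k}-\frac{(\phi_l-\phi_{l+1})(\phi_k+\phi_{k+1})}{s_l}
\end{align*}
and $D(\chi)$ is defined in the same way.

We have $\phi_i=0$ for $m_j\le i\le p_j$, and $\phi_{p_j+1+i}=\frac12(1+i/L_j)$ for $0\le i\le L_j$. Thus
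\begin{align*}
\phi_{k+1}-\phi_k\ge\frac{\phi_k+\phi_{k+1}}{4L_j}\ge0.
\end{align*}
Next, $\phi_l$ and $\phi_{l+1}$ are nonnegative, and
\begin{align*}
\phi_l-\phi_{l+1}\le\frac{s_l}{\ell_{j+1}}(\phi_l+\phi_{l+1}).
\end{align*}
Indeed, for $l\le p_{j+1}$ this is \eqref{eq:positive} in block $j+1$. For $l=p_{j+1}+1$ it holds because $s_l\ge\ell_{j+1}$. For larger $l$ we have $\phi_l=\phi_{l+1}=0$. Since $\ell_{j+1}\ge4L_js_k$ by \eqref{eq:growth},
\begin{align*}
D(\phi)\ge\Big(\frac1{4L_js_k}-\frac1{\ell_{j+1}}\Big)(\phi_k+\phi_{k+1})(\phi_l+\phi_{l+1})\ge0.
\end{align*}

The term $D(\chi)$ vanishes unless $k>p_j$ and $l>p_{j'}$. In that case $s_k\ge\ell_j$ and $s_l\ge\ell_{j'}\ge\ell_{j+1}$. Moreover, $\abs{\chi_i}\le\frac12$ for all $i$, and the alternating sign in \eqref{eq:window} gives $\abs{\chi_l+\chi_{l+1}}\le1/L_{j'}\le1/L_{j+1}$. Using \eqref{eq:growth} again, we conclude that
\begin{align}\label{eq:defect}
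\Sigma_{kl}\ge0\quad\text{if }k\le p_j,\qquad\qquad
\Sigma_{kl}\ge-\frac1{\ell_jL_{j+1}}-\frac1{\ell_{j+1}}\ge-\frac{\ell_j\nu_j^2}2\quad\text{if }k>p_j.
\end{align}

\medskip\noindent
\emph{Step~5: removing the defect.}
Put $t_0:=1$, and $t_{k+1}:=t_k-2s_k\nu_j$ for $k$ in block $j$. The total decrease over block $j$ is $2^{-j}$, so all $t_k$ are positive. Define $z_k:=\zeta_k+t_kv'$ and $\bar t_k:=(t_k+t_{k+1})/2$. For $k$ in block $j$,
\begin{align}\label{eq:pairs}
\Big(\frac{z_k+z_{k+1}}2,\frac{z_k-z_{k+1}}{2s_k}\Big)=(y_k+\bar t_kv',\,u_k+\nu_jv').
\end{align}
The new coordinate adds nothing to $\Sigma_{kl}$ when $k$ and $l$ are in the same block. By \eqref{eq:growth}, $S_{j+1}\ge S_j$, so $\nu_{j+1}\le\nu_j/2$. For $l$ in block $j'>j$, the new coordinate therefore adds
\begin{align*}
(\bar t_k-\bar t_l)(\nu_j-\nu_{j'})\ge(\bar t_k-t_{k+1})\frac{\nu_j}2=\frac{s_k\nu_j^2}2.
\end{align*}
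This covers the defect in \eqref{eq:defect}, because $s_k\ge\ell_j$ for $k>p_j$. Finally, the two components of \eqref{eq:pairs} have inner product $\bar t_k\nu_j>0$.

Hence the pairs \eqref{eq:pairs}, together with $(0,0)$, form a monotone set. Let $A$ be a maximally monotone extension, as provided by Fact~\ref{fact:resolvent}\ref{fact:resolvent:extension}. Then \ref{prop:orbit:orbit} holds. Property \ref{prop:orbit:slow} follows from \eqref{eq:positive} and $\nu_j\le1/\ell_j$. Property \ref{prop:orbit:bump} follows from $f_j\perp v$ and $\gamma_{L/2}=\frac14$.
\end{proof}

\begin{remark}
Prescribing an orbit and then extending the operator is the method of Genel and Lindenstrauss \cite{GenelLindenstrauss1975}. Their example, like that of G\"uler \cite{Guler1991}, converges weakly but not strongly. Here weak convergence itself has to fail, although the orbit is arbitrarily slow at the beginning of each block.
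\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Proximal Point Algorithms}\label{sec:GPPA}

\subsection{Schedules that stay away from \texorpdfstring{$(2,\infty)$}{(2,infinity)}}

\begin{theorem}\label{thm:main}
Suppose that there is no subsequence along which both $\lambda_k\to2$ and $c_k\to\infty$. Then the schedule is admissible if and only if
\begin{align*}
\sum_{k\in\NN}\lambda_k(2-\lambda_k)\min\{1,c_k\}^2=\infty.
\end{align*}
\end{theorem}

\begin{proof}
Necessity is Example~\ref{ex:rotation}. For sufficiency, the hypothesis provides $a>0$ and $\theta\in\left]0,1\right]$ such that $\lambda_k\le2-\theta$ whenever $c_k>a$. For these indices, $\lambda_k\le\omega_k/\theta$. Let $(x_k)$ be an exact orbit. We claim that $r_a(x_k)\to0$.

Fix $\varepsilon>0$. By \eqref{eq:tail} and \eqref{eq:liminf}, there is $m_0$ with $r_a(x_{m_0})\le\varepsilon$ and $\Delta_{m_0}\le\theta\varepsilon^2$. Let $n>m_0$, let $m$ be the last index in $\left[m_0,n\right[$ with $r_a(x_m)\le\varepsilon$, and put
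\begin{align*}
I:=\{k:m\le k<n,\ c_k>a\}.
\end{align*}
For $k\in I\smallsetminus\{m\}$, we have $r_{c_k}(x_k)\ge r_a(x_k)>\varepsilon$, and so
\begin{align*}
\norm{x_{k+1}-x_k}=\lambda_kr_{c_k}(x_k)\le\frac{\omega_kr_{c_k}(x_k)^2}{\theta\varepsilon}.
\end{align*}
If $m\in I$, then $\norm{x_{m+1}-x_m}^2\le2\omega_mr_{c_m}(x_m)^2/\theta\le2\varepsilon^2$. Altogether, $\sum_{k\in I}\norm{x_{k+1}-x_k}\le3\varepsilon$.

Run the iteration from $x_m$ up to index $n$, skipping the steps in $I$, and call the result $x'_n$. By nonexpansiveness, $\norm{x_n-x'_n}\le3\varepsilon$. By Theorem~\ref{thm:three}, $r_a(x'_n)\le3\varepsilon$. Thus $r_a(x_n)\le6\varepsilon$ for all $n>m_0$, which proves the claim.

By Fact~\ref{fact:resolvent}\ref{fact:resolvent:closed}, every weak sequential cluster point of $(x_k)$ now lies in $Z$. Fact~\ref{fact:fejer} and Lemma~\ref{lem:errors} finish the proof.
\end{proof}

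\begin{remark}
Theorem~\ref{thm:main} contains the three classical results listed in Section~\ref{sec:intro}. It also contains \cite[Theorem~5.4(ii)]{Ouyang2022}: the hypothesis $\sum_k\abs{1-c_{k+1}/c_k}<\infty$ made there implies that $(c_k)$ is bounded, and boundedness alone suffices. A necessary and sufficient condition on the relaxation sequence of an extended Douglas--Rachford method was recently given in \cite{Santamaria2026}. The difficulty here is different, and comes from varying the resolvent together with the relaxation.
\end{remark}

\subsection{Schedules that approach \texorpdfstring{$(2,\infty)$}{(2,infinity)}}

Call an index $k$ \emph{over-relaxed} if $\lambda_k>1$.

\begin{theorem}\label{thm:divergence}
Suppose that, for every $L\in\NN$ and $\delta>0$, there are $L+1$ successive over-relaxed indices $p=k_0<k_1<\cdots<k_L$ such that
\begin{align}\label{eq:W}
\frac1\delta\le\max_{k\le p}c_k=c_{k_0}\le c_{k_1}\le\cdots\le c_{k_L}
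\qquad\text{and}\qquad
\frac1{c_p^2}\sum_{k<p}\omega_kc_k^2+\sum_{k=p}^{k_L}\omega_k\le\delta.
\end{align}
Then there are a maximally monotone operator $A$ on $\ell^2$ with $0\in A0$ and a point $x_0$ such that the sequence \eqref{eq:GPPA}, with $e_k\equiv0$, does not converge weakly.
\end{theorem}

\begin{proof}
We choose even numbers $L_j\ge2$, numbers $\delta_j\le10^{-3}2^{-j}$, and corresponding index intervals $I_j=[p,k_L]$ as in \eqref{eq:W}, each interval lying to the right of the previous one. On these intervals, round $\lambda_k$ to $\lambda_k':=2$ if $\lambda_k>1$, and to $\lambda'_k:=0$ otherwise. Elsewhere put $\lambda_k':=\lambda_k$. On each $I_j$ we have $\abs{\lambda_k-\lambda'_k}\le\omega_k$, and so
\begin{align}\label{eq:rounding}
\sum_k\abs{\lambda_k-\lambda_k'}\le10^{-3}.
\end{align}
Put $s_k:=\lambda_k'c_k/2$, and disregard the indices with $\lambda_k'=0$. Let $p_j$ be the first index of $I_j$, and let block $j$ end at the last index of $I_j$. Then $\ell_j=c_{p_j}\ge1/\delta_j$, and \eqref{eq:block} holds. Once block $j$ is fixed, \eqref{eq:growth} holds provided that $L_{j+1}$ and $1/\delta_{j+1}$ are large enough. We make the choices inductively in this way.

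Take $A$, $v$ and $(z_k)$ from Proposition~\ref{prop:orbit}, with $z_{k+1}:=z_k$ at the disregarded indices. Let $(x_k)$ and $(x'_k)$ be the exact orbits from $z_0$ for the original and the rounded schedule. In Lemma~\ref{lem:compare}, the indices in $I_j$ contribute nothing, because $\lambda'_k(2-\lambda'_k)=0$ there. By Proposition~\ref{prop:orbit}\ref{prop:orbit:slow},
\begin{align*}
\norm{x'_n-z_n}^2\le\sum_j\frac1{2\ell_j^2}\sum_{k<p_j}\omega_kc_k^2\le\frac{10^{-3}}2.
\end{align*}
Furthermore, $\norm{x_{k+1}-x'_{k+1}}\le\norm{x_k-x_k'}+\abs{\lambda_k-\lambda'_k}r_{c_k}(x'_k)$, and $r_{c_k}(x'_k)\le\norm{x'_k}\le\sqrt2$. With \eqref{eq:rounding}, we obtain $\norm{x_n-z_n}\le0.03$ for all $n$. By Proposition~\ref{prop:orbit}\ref{prop:orbit:bump}, $\abs{\innp{x_n,v}}$ is infinitely often at most $0.03$ and infinitely often at least $0.14$.
\end{proof}

The first consequence is that $(2,\infty)$ is exactly what has to be excluded in Theorem~\ref{thm:main}.

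\begin{corollary}\label{cor:corner}
Let $\mathcal P\subseteq[0,2]\times\left]0,\infty\right[$ contain a point $(\lambda^*,c^*)$ with $0<\lambda^*<2$. Then \eqref{eq:S} implies admissibility for all schedules with values in $\mathcal P$ if and only if no sequence in $\mathcal P$ tends to $(2,\infty)$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, build a schedule in stages. At stage $j$, append one copy of $(\lambda^*,c^*)$, followed by $j+1$ copies of a point of $\mathcal P$ so close to $(2,\infty)$ that \eqref{eq:W} holds with $L=j$ and $\delta=1/j$. The copies of $(\lambda^*,c^*)$ ensure \eqref{eq:S}, and Theorem~\ref{thm:divergence} applies.
\end{proof}

For nondecreasing unbounded $(c_k)$ with $\sum_k\lambda_k=\infty$, Theorem~\ref{thm:divergence} turns out to describe the only obstruction. When $\sum_k\lambda_k=\infty$ and $L>0$, let $N(n,L)$ be the least $N\ge n$ with $\sum_{k=n}^N\lambda_k\ge L$, and put
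\begin{align*}
\Theta_L(n):=\frac1{c_n^2}\sum_{k<n}\omega_kc_k^2+\sum_{k=n}^{N(n,L)}\omega_k.
\end{align*}

\begin{theorem}\label{thm:increasing}
Suppose that $(c_k)$ is nondecreasing and unbounded. Then the schedule is admissible if and only if
\begin{align}\label{eq:I}
\sum_{k\in\NN}\lambda_k=\infty\qquad\text{and}\qquad(\exists L>0)\quad\liminf_{n\to\infty}\Theta_L(n)>0.
\end{align}
If in addition $\lambda_k\to2$, this condition reduces to
\begin{align}\label{eq:Isimple}
\liminf_{n\to\infty}\frac1{c_n^2}\sum_{k<n}(2-\lambda_k)c_k^2>0.
\end{align}
\end{theorem}

\begin{proof}
\emph{Necessity.} If $\sum_k\lambda_k<\infty$, then \eqref{eq:S} fails. Suppose instead that $\sum_k\lambda_k=\infty$ and that all the lower limits in \eqref{eq:I} are zero. Given $L\in\NN$ and $\delta\in\left]0,1\right[$, choose $n$ with $c_n\ge1/\delta$ and $\Theta_{2L+2}(n)\le\delta$. Between $n$ and $N(n,2L+2)$, the coefficients $\lambda_k\le1$ sum to at most $\delta$, since they satisfy $\lambda_k\le\omega_k$. This interval therefore contains at least $L+1$ over-relaxed indices. The first $L+1$ of them satisfy \eqref{eq:W}, so Theorem~\ref{thm:divergence} applies.

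\emph{Sufficiency.} Let $L$ be as in \eqref{eq:I}, and let $(x_k)$ be an exact orbit. Fix $z\in Z$, and put $R:=\sup_k\norm{x_k-z}$ and $y_k:=\J_{c_kA}x_k$. Since $(x_k-y_k)/c_k\to0$, all weak sequential cluster points of the bounded sequence $(y_k)$ lie in $Z$.

Let $M$ be the closed linear span of $Z-z$. For $z'\in Z$, both $\norm{x_k-z}$ and $\norm{x_k-z'}$ converge, and hence so does $\innp{x_k,z'-z}$. It follows that $\innp{x_k,v}$ converges for every $v\in M$, as observed in \cite{BDM2015}.

Now let $v\in M^\perp$ be a unit vector, and put $\phi_k:=\innp{x_k-z,v}$ and $\psi_k:=\innp{y_k-z,v}$. Then $\psi_k\to0$ and $\abs{\phi_k-\psi_k}\le r_{c_k}(x_k)\le R$. From $\phi_{k+1}=\phi_k-\lambda_k(\phi_k-\psi_k)$ we get
\begin{align*}
\phi_{k+1}^2=\phi_k^2-\omega_k(\phi_k-\psi_k)^2-2\lambda_k\psi_k(\phi_k-\psi_k).
\end{align*}
Therefore, as $n\to\infty$,
\begin{align}\label{eq:persist}
\max_{n\le k\le N(n,L)}\abs{\phi_k^2-\phi_n^2}\le\Delta_n+2RL\sup_{k\ge n}\abs{\psi_k}\to0.
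\end{align}
Suppose that $\abs{\phi_n}\ge2\varepsilon>0$ for infinitely many $n$. For all large such $n$, \eqref{eq:persist} gives $r_{c_k}(x_k)\ge\varepsilon$ for $n\le k\le N(n,L)$. In particular $r_{c_n}(x_n)\ge\varepsilon$, so \eqref{eq:backward} with $a=c_n$ gives $r_{c_k}(x_k)\ge\varepsilon c_k/(3c_n)$ at all earlier indices $k$ of the orbit. For each fixed index $m$ of the orbit, these two bounds imply
\begin{align*}
\Theta_L(n)\le\frac1{c_n^2}\sum_{k<m}\omega_kc_k^2+\frac{9\Delta_m}{\varepsilon^2}.
\end{align*}
Letting $n\to\infty$ along these indices, and then $m\to\infty$, contradicts \eqref{eq:I}. So $\phi_k\to0$.

We have shown that $(x_k)$ converges weakly. Moreover, $\sum_k\omega_k=\infty$, for otherwise $\Theta_L(n)\to0$ by dominated convergence. Thus \eqref{eq:S} holds, and the weak limit belongs to $Z$ by \eqref{eq:liminf} and Fact~\ref{fact:resolvent}\ref{fact:resolvent:closed}. Now apply Lemma~\ref{lem:errors}.

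Finally, let $\lambda_k\to2$. Then the second sum in $\Theta_L(n)$ has a bounded number of terms and tends to zero. In the first sum, $2-\lambda_k\le\omega_k\le2(2-\lambda_k)$ for large $k$, and finitely many indices do not affect the lower limit. This gives \eqref{eq:Isimple}.
\end{proof}

\begin{example}\label{ex:threshold}
Let $\lambda_k=2-(k+1)^{-\alpha}$ with $0<\alpha<1$. By Theorem~\ref{thm:main}, the schedule is admissible for every bounded $(c_k)$ with $\inf_kc_k>0$. Now let $c_k=\exp(k^\beta)$ with $\beta>0$. The quantity in \eqref{eq:Isimple} is of order $n^{1-\alpha-\beta}$ if $\beta\le1$, and tends to zero if $\beta>1$. Hence the schedule is admissible exactly when $\alpha+\beta\le1$. In particular, geometrically increasing coefficients $c_k$ destroy the convergence guarantee.
\end{example}

\subsection{Strong and linear convergence under metric subregularity}

Recall that $A$ is \emph{metrically subregular} at $\bar x\in Z$ if
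\begin{align}\label{eq:subreg}
(\exists\kappa>0)(\exists\delta>0)(\forall y\in B[\bar x;\delta])\quad\dist(y,Z)\le\kappa\dist(0,Ay).
\end{align}
Under this assumption, the obstruction at $(2,\infty)$ disappears.

\begin{theorem}\label{thm:subreg}
Suppose that $A$ is metrically subregular at each of its zeros, with constants that may depend on the zero, and that \eqref{eq:S} holds. Then, for every $x_0\in\HH$, the sequence \eqref{eq:GPPA} converges strongly to some $\bar x\in Z$. If $e_k\equiv0$ and $\kappa$ is as in \eqref{eq:subreg}, then for all large $m$ and all $n\ge m$,
\begin{align}\label{eq:linear}
\norm{x_n-\bar x}^2\le4\dist(x_m,Z)^2\prod_{k=m}^{n-1}\Big(1-\frac{\omega_kc_k^2}{(c_k+\kappa)^2}\Big).
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:errors}, we may take $(x_k)$ to be an exact orbit. By Fact~\ref{fact:fejer}, $p_k:=\Pro_Zx_k$ converges to some $\bar x\in Z$. Let $\kappa$ and $\delta$ be as in \eqref{eq:subreg}, and put $R:=\sup_k\dist(x_k,Z)$ and $d:=\lim_k\dist(x_k,Z)$.

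Suppose that $d>0$, and put $\varepsilon:=\min\{d,\delta\}/2$. By \eqref{eq:liminf}, there is $k$ with
\begin{align*}
\norm{p_k-\bar x}\le\delta/2\qquad\text{and}\qquad r_1(x_k)<\min\{\varepsilon,\varepsilon^2/(\kappa R)\}.
\end{align*}
Then $\norm{\J_Ax_k-p_k}>\varepsilon$. By Fact~\ref{fact:resolvent}\ref{fact:resolvent:curve}, there is $t\ge1$ such that $y:=\J_{tA}x_k$ satisfies $\norm{y-p_k}=\varepsilon$. As $y\in B[\bar x;\delta]$, \eqref{eq:subreg} and Lemma~\ref{lem:scales} give
\begin{align*}
\dist(y,Z)\le\kappa r_t(x_k)/t\le\kappa r_1(x_k)<\varepsilon^2/R.
\end{align*}
On the other hand, the projection inequality and the firm nonexpansiveness of $\J_{tA}$ give
\begin{align*}
(\forall z\in Z)\quad R\norm{y-z}\ge\innp{x_k-p_k,y-z}\ge\innp{x_k-p_k,y-p_k}\ge\varepsilon^2.
\end{align*}
This is a contradiction. So $d=0$ and $x_k\to\bar x$.

For large $k$ we now have $\J_{c_kA}x_k\in B[\bar x;\delta]$, and hence $\dist(x_k,Z)\le(1+\kappa/c_k)r_{c_k}(x_k)$. Combine this with Fact~\ref{fact:resolvent}\ref{fact:resolvent:fejer} for $z=p_k$. Since Fej\'er monotonicity gives $\norm{x_n-\bar x}\le2\dist(x_n,Z)$, we obtain \eqref{eq:linear}.
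\end{proof}

\begin{remark}
\begin{enumerate}
\item The one-step factor in \eqref{eq:linear} is that of \cite[Theorem~3.4]{Ouyang2022}. The convergence theorems under metric subregularity in that paper require finite dimension, or a starting point near $\bar x$, or strong convergence as a hypothesis. Theorem~\ref{thm:subreg} needs none of these.

\item The same curve gives an affirmative answer to \cite[Question~3.8]{Ouyang2022}: if $Z=\{\bar x\}$, then \eqref{eq:subreg} implies that $A^{-1}$ is Lipschitz continuous at $0$ in the sense of \cite{Rockafellar1976}. Indeed, let $(x,w)\in\gra A$ with $\norm w<\delta/\kappa$. Since $x=\J_{tA}(x+tw)$, we have $r_t(x)\le t\norm w$. So the curve $t\mapsto\J_{tA}x$ joins $x$ to $\bar x$, and each of its points $y$ satisfies $\dist(0,Ay)\le\norm w$. By \eqref{eq:subreg}, the curve cannot meet the sphere of radius $\delta$ about $\bar x$. Hence $x\in B[\bar x;\delta]$, and $\norm{x-\bar x}\le\kappa\norm w$.
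\end{enumerate}
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:increasing} decide admissibility for every relaxation sequence when $(c_k)$ is bounded or monotone, and for every regularization sequence when $\limsup_k\lambda_k<2$. Away from $(2,\infty)$, a rotation of the plane is the only test that a schedule has to pass. Near $(2,\infty)$ there is a second obstruction. It occurs only in infinite dimensions, and only for operators that fail to be metrically subregular at some zero.

We have not characterized the schedules that accumulate at $(2,\infty)$ and have nonmonotone $(c_k)$. For them, \eqref{eq:S} remains necessary and Theorem~\ref{thm:divergence} remains an obstruction, but we do not know an exact criterion. We also do not know the best constant in Theorem~\ref{thm:three}.

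\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{BC2017}
H.~H. Bauschke and P.~L. Combettes.
\newblock \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, second edition, 2017.

\bibitem{BDM2015}
H.~H. Bauschke, M.~N. Dao, and W.~M. Moursi.
\newblock On Fej\'er monotone sequences and nonexpansive mappings.
\newblock \emph{Linear Nonlinear Anal.}, 1:287--295, 2015.

\bibitem{BrezisLions1978}
H.~Br\'ezis and P.-L. Lions.
\newblock Produits infinis de r\'esolvantes.
\newblock \emph{Israel J. Math.}, 29:329--345, 1978.

\bibitem{BSS1999}
R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter.
\newblock $\varepsilon$-enlargements of maximal monotone operators: theory and applications.
\newblock In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pages 25--43. Kluwer, 1999.

\bibitem{Combettes2024}
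P.~L. Combettes.
\newblock The geometry of monotone operator splitting methods.
\newblock \emph{Acta Numer.}, 33:487--632, 2024.

\bibitem{CormanYuan2014}
E.~Corman and X.~Yuan.
\newblock A generalized proximal point algorithm and its convergence rate.
\newblock \emph{SIAM J. Optim.}, 24:1614--1638, 2014.

\bibitem{EcksteinBertsekas1992}
J.~Eckstein and D.~P. Bertsekas.
\newblock On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators.
\newblock \emph{Math. Program.}, 55:293--318, 1992.

\bibitem{GenelLindenstrauss1975}
A.~Genel and J.~Lindenstrauss.
\newblock An example concerning fixed points.
\newblock \emph{Israel J. Math.}, 22:81--86, 1975.

\bibitem{GolshteinTretyakov1979}
E.~G. Gol'shtein and N.~V. Tret'yakov.
\newblock Modified Lagrangians in convex programming and their generalizations.
\newblock \emph{Math. Program. Study}, 10:86--97, 1979.

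\bibitem{Groetsch1972}
C.~W. Groetsch.
\newblock A note on segmenting Mann iterates.
\newblock \emph{J. Math. Anal. Appl.}, 40:369--372, 1972.

\bibitem{Guler1991}
O.~G\"uler.
\newblock On the convergence of the proximal point algorithm for convex minimization.
\newblock \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{Kobayashi1975}
Y.~Kobayashi.
\newblock Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups.
\newblock \emph{J. Math. Soc. Japan}, 27:640--665, 1975.

\bibitem{Lemaire1996}
B.~Lemaire.
\newblock Stability of the iteration method for non expansive mappings.
\newblock \emph{Serdica Math. J.}, 22:331--340, 1996.

\bibitem{LiangFadiliPeyre2016}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
\newblock Convergence rates with inexact non-expansive operators.
\newblock \emph{Math. Program.}, 159:403--434, 2016.

\bibitem{Ouyang2022}
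H.~Ouyang.
\newblock Linear convergence of generalized proximal point algorithms for monotone inclusion problems.
\newblock arXiv preprint, March 2022.

\bibitem{Reich1979}
S.~Reich.
\newblock Weak convergence theorems for nonexpansive mappings in Banach spaces.
\newblock \emph{J. Math. Anal. Appl.}, 67:274--276, 1979.

\bibitem{Rockafellar1976}
R.~T. Rockafellar.
\newblock Monotone operators and the proximal point algorithm.
\newblock \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{Santamaria2026}
M.~Santamaria.
\newblock Sharp convergence of extended Douglas--Rachford splitting with variable relaxation.
\newblock arXiv:2611.29137, 2026.

\end{thebibliography}

\end{document}
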